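# Online Anomaly Detection With Minimax Optimal Logarithmic Regret in False Alarms and Misses

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider online anomaly detection with label feedback, where the normal data come from an unknown source with $C$ stationary segments and the anomalies are arbitrary. Logarithmic regret is known for the log-loss and for convex surrogates. We prove it for the cost of the false alarms and misses themselves. Our competitor thresholds a density from a $d$-dimensional exponential family, is chosen in hindsight, and may change $C-1$ times. Against every competitor that catches all anomalies, however many false alarms it raises, our regret in $T$ rounds is $O(Cd\log(e+T/(Cd)))$. The same bound holds against all competitors if their misses are charged twice. No margin, boundedness or curvature is assumed, the source need not belong to the family, and neither $C$ nor $T$ is known. This result covers every anomaly sequence fixed in advance and extends to all classes of finite VC dimension. A second algorithm withstands an adversary who watches the stream, at an extra factor of order $\log 2d$. A lower bound for Gaussian families matches the first bound up to a universal constant. In contrast, every detector that trains a score on the normal data and then tunes only a threshold has regret $\Omega(\sqrt{CT})$, even for Gaussian data.**

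***Index Terms*—Anomaly detection, online learning, exponential families, nonstationary sources, minimax regret.**

## I. Introduction

### A. Preliminaries

The two classes in anomaly detection are of different kinds. Normal data have statistical regularity, although their source is unknown and changes from time to time. Anomalies follow no model and may be designed to look normal. The usual response is to estimate the density of the normal data and raise an alarm when the estimate falls below a threshold.

Gokcesu and Kozat [1] gave logarithmic guarantees for both of these stages. Their density estimator has $O(C\log T)$ log-loss regret against piecewise constant exponential-family sources, the order of Merhav's lower bound [2]. Their threshold has $O(\log T)$ regret under the logistic loss. Neither bound compares the number of wrong decisions with that of a detector that knows the source.

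We ask whether the *wrong decisions* can have $O(C\log T)$ regret. There are two obstacles. First, the competitor keeps making errors, since a threshold on a Gaussian density produces false alarms at a constant rate. The $0$–$1$ regret against such competitors is usually of order $\sqrt T$. Second, anomalies may lie arbitrarily close to the competitor's boundary, so no fixed discretization of the family suffices.

We show that the answer is nevertheless yes. Both obstacles are overcome by using the asymmetry between the two classes.

### B. Prior Art and Comparisons

Raginsky *et al.* [3] obtained $O(\sqrt T)$ surrogate regret for threshold selection, and [1] obtained $O(\log T)$. The constants in [1] depend on the curvature of the family, the size of the data and the range of the scores.

For the $0$–$1$ loss with both classes arbitrary, even thresholds on a line force linear regret [4], [5]. With both classes i.i.d. and an error-free competitor, $O(d\log T)$ mistakes suffice in VC dimension $d$ [6]. With stochastic samples from changing distributions and general competitors, the regret is of order $\sqrt T$ up to logarithms [7].

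The closest model is that of adversarial injections, due to Goel, Hanneke, Moran and Shetty [8]. If abstention is read as an alarm, their result gives $O(d^2\log T)$ errors for every VC class, provided that the normal distribution is *known* and stationary and the competitor makes no errors. For an unknown distribution, the error in their model is $\Omega(\sqrt T)$ [9], and the subsequent trade-offs are polynomial in $T$ [10]–[12]. Their learner is never told which samples were injected. In anomaly detection the label carries this information. We show that it restores logarithmic rates, for unknown and changing distributions and for competitors with linearly many errors.

We use several existing ideas.

- Competing with rules that avoid one type of error is the benchmark of reliable learning [13].
- Our decision rule is a variant of Vovk's aggregation [14]. Trade-offs between the two types of online mistakes were studied in [15].
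- Section IV uses the one-inclusion graph bound [6], [16]. Its counting potential is related to the shattering potentials of [8], [9].
- Section V uses a form of vertical decomposition [17], sample compression [18], repeated reduction of an unresolved region [19], and branching experts [20]. One-sided approximations of halfspaces for a known distribution appear in [21].
- Section VI uses the switching weights of [1], which follow the approach of Willems [22].

### C. Contributions

1) For every exponential family and every anomaly sequence fixed in advance, we obtain regret $O(Cd\log(e+T/(Cd)))$ in the true cost against all competitors without misses. The normal data need only arrive in random order within each segment.
2) For adaptively chosen anomalies, we obtain the same bound multiplied by $O(\log 2d)$.
3) Both bounds hold in expectation and with high probability, allow unequal error costs, and extend to competitors that miss anomalies.
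4) For Gaussian families, we prove a lower bound that matches the first result jointly in $C$, $d$ and $T$.
5) We prove that the two-stage design cannot achieve regret below order $\sqrt{CT}$, whichever estimator and threshold rule it uses.

### D. Organization

Section II states the problem. Section III converts it into a problem with a logarithmic loss. Sections IV and V solve that problem on one segment, and Section VI derives the main result. Section VII contains the lower bounds, and Section VIII concludes. The longer proofs are in the appendices.

## II. Problem Description

In round $t$, the environment fixes a sample $x_t\in\mathcal X$ and a label $y_t\in\{0,1\}$, where $1$ means anomalous. The detector sees $x_t$, makes a possibly randomized decision $\hat y_t\in\{0,1\}$, and then sees $y_t$. A false alarm costs $J_0>0$ and a miss costs $J_1>0$:

$$
\ell(\hat y,y)=J_0\,\hat y(1-y)+J_1(1-\hat y)y .
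$$

We write $J=J_0+J_1$ and $L_T=\sum_{t\le T}\ell(\hat y_t,y_t)$. Logarithms are natural unless a base is shown.

Consider an exponential family $f_\alpha(x)=\exp(-\langle\alpha,\mathcal T(x)\rangle-A(\alpha))$ with a measurable statistic $\mathcal T:\mathcal X\to\mathbb R^d$. As in [1], any carrier term is included in $\mathcal T$. Put $D=d+1$ and $z(x)=(\mathcal T(x),1)$. The rule "alarm if $f_\alpha(x)<\tau$" then belongs to the class

$$
\mathcal H=\{h_\theta:\theta\in\mathbb R^D\},\qquad h_\theta(x)=\mathbb 1\{\langle\theta,z(x)\rangle>0\}.\tag{1}
$$

This class has VC dimension at most $D$.

For $1\le C\le T$, a *competitor* is a sequence $\mathbf h=(h_1,\dots,h_T)$ in $\mathcal H$ with at most $C-1$ changes. Let $L_T(\mathbf h)$ be its total cost and $M_T(\mathbf h)$ its number of misses. The regret against competitors with at most $k$ misses is

$$
R_T(k)=\max_{\mathbf h:\,M_T(\mathbf h)\le k}\big[L_T-L_T(\mathbf h)\big].\tag{2}
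$$

The maximum is taken after the data are seen, and false alarms of $\mathbf h$ are unrestricted. For example, suppose the normal data follow densities in the family and the anomalies are arbitrary points of density below $\tau$. Then $R_T(0)$ bounds the excess cost over the detector that knows the densities, the change times and $\tau$.

To treat all competitors together, fix $\gamma\in(0,1]$ and define

$$
R_T^\gamma=\max_{\mathbf h}\big[L_T-L_T(\mathbf h)-\gamma J_1M_T(\mathbf h)\big].\tag{3}
$$

Thus the competitor pays the loss $\ell^\gamma$, obtained from $\ell$ by replacing $J_1$ with $(1+\gamma)J_1$. Clearly

$$
R_T(k)\le R_T^\gamma+\gamma J_1k.\tag{4}
$$

The rounds are divided in advance into at most $C$ intervals, called *segments*. They are unknown to the detector and need not coincide with those of the competitor. We consider two types of environment.

- **Oblivious.** The labels and the anomalous samples are arbitrary fixed sequences. The joint law of the normal samples is invariant under permutations within each segment. This includes piecewise i.i.d. sources, and also arbitrary deterministic data shuffled within each segment.
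- **Adaptive.** Each segment has an arbitrary distribution $P$. An adversary who knows these distributions and the whole history chooses $y_t$. If $y_t=1$, it also chooses $x_t$. If $y_t=0$, then $x_t$ is a fresh draw from $P$.

*Remark 1:* Some randomness in the normal data is necessary. Let $\mathcal T(x)=x$ on the line, take the labels to be fair coins, and let each $x_t$ bisect the interval of thresholds consistent with the past. Every detector errs $T/2$ times in expectation, while one fixed threshold never errs.

## III. From Votes to Decisions

Our algorithms first compute a *vote* $w_t\in[0,1]$ in favor of an alarm, using $x_t$ and the past data. Set

$$
\eta=\frac{\gamma}{4J},\qquad a=\eta J_0,\qquad b=\eta J_1,\qquad b'=(1+\gamma)b,
$$

and score a vote $w$ by

$$
\lambda_t(w)=w\,e^{-\eta\ell^\gamma(1,y_t)}+(1-w)\,e^{-\eta\ell^\gamma(0,y_t)}.\tag{5}
$$

Given the vote $w$, we raise an alarm with probability

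$$
p(w)=\frac{we^{-a}}{1-w+we^{-a}}.\tag{6}
$$

*Lemma 1:* For either value of $y_t$ and every $w\in[0,1]$, a decision drawn according to (6) satisfies

$$
\lambda_t(w)\;\mathbb E\,e^{\eta\ell(\hat y_t,y_t)}\le1 .
$$

The true cost is therefore controlled by $-\log\lambda_t(w)$. Since $\lambda_t$ is affine, votes can be mixed in the same way as densities under the log-loss. The lemma needs no surcharge on false alarms.

*Proof of Lemma 1:* Write $p=p(w)$. If $y_t=0$, the expectation is $1-p+pe^a=1/\lambda_t(w)$.

If $y_t=1$, we use $1-p\le(1-w)e^a$ to bound the product by

$$
\big[1-(1-w)(1-e^{-b'})\big]\big[1+(1-w)e^a(e^b-1)\big].
$$

It suffices to show that $e^a(e^b-1)\le1-e^{-b'}$. The left side is at most $be^{a+b}$. The right side is at least $b'e^{-b'/2}\ge(1+\gamma)be^{-b}$. The claim follows from $e^{a+2b}\le e^{\gamma/2}\le1+\gamma$. ■

*Definition 1:* A voting algorithm has *redundancy* $\varphi$ in an environment if the following holds for every fixed interval $I$ inside one segment. When the algorithm is started at the first round of $I$, there is a random variable $\Gamma_I$, determined by the history up to the end of $I$, such that

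$$
-\sum_{t\in I}\log\lambda_t(w_t)\le\eta\sum_{t\in I}\ell^\gamma(h(x_t),y_t)+\Gamma_I\quad\text{for all }h\in\mathcal H,\tag{7}
$$

$$
\mathbb E\big[e^{\Gamma_I}\mid\text{history before }I\big]\le e^{\varphi(|I|)}.\tag{8}
$$

## IV. Stationary Detector for Oblivious Anomalies

We group the rules of $\mathcal H$ by their decisions on the past *normal* samples only. Anomalies then cannot create new groups, however finely they probe a boundary.

If $n$ normal samples have been seen, a *pattern* is a vector $u\in\{0,1\}^n$ of decisions that some $h\in\mathcal H$ makes on them. The *leaders* of $u$ are the rules with pattern $u$ whose cumulative loss $\ell^\gamma$, over all rounds since the start, is smallest. Let $L(u)$ be this smallest loss, and put

$$
W(u)=e^{-\eta L(u)},\qquad Z=\sum_uW(u).\tag{9}
$$

**Algorithm 1: Pattern Voter.**

1. Start with the empty pattern, of weight $1$.
2. On seeing $x_t$, let a pattern vote for an alarm if at least one of its leaders has $h(x_t)=1$.
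3. Output the fraction $w_t$ of $Z$ carried by these patterns.
4. Observe $y_t$, recompute the patterns and (9), and return to step 2.

*Theorem 1:* In every oblivious environment, Algorithm 1 has redundancy

$$
\varphi_1(n)=3D\Big(1+\log\Big(1+\frac n{3D}\Big)\Big).
$$

Step 2 breaks ties toward the alarm. This makes anomalous rounds contribute nothing to $\Gamma_I$. The $n$th normal sample contributes $O(D/n)$ on average.

*Proof of Theorem 1:* See Appendix A. ■

*Remark 2:* The proof uses only that $\mathcal H$ has VC dimension at most $D$. Subject to the usual measurability conditions, Theorem 1 and its consequences hold for every such class.

## V. Stationary Detector for Adaptive Anomalies

An adaptive adversary can fit its anomalies to the normal samples already seen, which destroys the symmetry behind Theorem 1. We therefore build experts from the normal samples alone. For each competing rule, one expert will agree with it except on a shrinking region, on which that expert always raises an alarm. This construction uses the linear form of (1).

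A cone $K\subseteq\mathbb R^D$ *splits* $x$ if $\langle\theta,z(x)\rangle$ takes both a positive and a negative value for $\theta\in K$. A *word* is a string of $2D$ symbols, each of which is blank or a signed index in $\{\pm1,\dots,\pm m\}$. There are $N=(2m+1)^{2D}$ words.

*Lemma 2:* To each word $\omega$ and each batch $(\xi_1,\dots,\xi_m)\in\mathcal X^m$, one can assign a cone $K_\omega$ with the following properties.

1. The cone depends only on $\omega$ and on the at most $2D$ samples that $\omega$ names.
2. For every $\theta\in\mathbb R^D$, some $K_\omega$ contains $\theta$ and splits no sample of the batch.

*Proof of Lemma 2:* Fix $\theta$. Choose signs so that the vectors $g_i=\pm z(\xi_i)$ satisfy $\langle\theta,g_i\rangle\ge0$. For $j=D,D-1,\dots,1$, do the following.

Rescale each current vector by a positive number so that its $j$th coordinate is $1$, $0$ or $-1$, leaving those with coordinate $0$ unchanged. Among the vectors with coordinate $1$, if there are any, choose as a *pivot* one whose inner product with $\theta$ is smallest. Subtract it from all vectors of that group. Do the same for the group with coordinate $-1$.

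After this step, every vector vanishes in coordinates $j,\dots,D$ and still has a nonnegative inner product with $\theta$. At the end all vectors are zero. Hence each original $g_i$ is a nonnegative combination of the at most $2D$ pivots. The cone

$$
K=\{\theta':\langle\theta',g\rangle\ge0\text{ for every pivot }g\}
$$

therefore contains $\theta$ and splits no $\xi_i$.

Let $\omega$ record the indices and initial signs of the pivots, with blanks for empty groups. The update of a vector involves only that vector and the pivots. So the procedure can be replayed on the named samples alone, with the prescribed pivots and without knowing $\theta$. We define $K_\omega$ by this replay, and set $K_\omega=\mathbb R^D$ for a word that cannot be replayed. ■

From now on, $m$ is the smallest positive integer with

$$
m\ge20\log\big(2(2m+1)^{2D}\big).\tag{10}
$$

Thus $m=O(d\log2d)$, $\log(2N)\le m/20$ and $2D\le m/20$.

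The experts are the leaves of a growing tree. Each node has a list of cones. Its *unresolved region* $U$ is the set of points split by every cone in the list.

**Algorithm 2: Cone Voter.**

1. Start with one leaf of weight $1$, with an empty list and an empty batch. Its unresolved region is $\mathcal X$.
2. On seeing $x_t$, a leaf votes for an alarm if $x_t\in U$. Otherwise it takes the first cone $K$ in its list that does not split $x_t$, and votes for an alarm if and only if $\langle\theta,z(x_t)\rangle>0$ for some $\theta\in K$.
3. Output the fraction $w_t$ of the total leaf weight that votes for an alarm.
4. Observe $y_t$. Multiply the weight of each leaf by $e^{-\eta\ell^\gamma(v,y_t)}$, where $v\in\{0,1\}$ is its vote.
5. If $y_t=0$, add $x_t$ to the batch of each leaf with $x_t\in U$.
6. When a batch reaches size $m$, give its leaf one child for each word $\omega$ whose cone splits no sample of the batch. The child appends $K_\omega$ to the list, receives $1/N$ of the parent's weight, and starts an empty batch. Return to step 2.

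By Lemma 2, step 6 always creates at least one child.

*Theorem 2:* In every adaptive environment, Algorithm 2 has redundancy

$$
\varphi_2(n)=m\Big(1+\log\Big(1+\frac{6n}m\Big)\Big).
$$

The proof shows that the *whole* tree has logarithmic depth with overwhelming probability. The adversary can move weight among the branches, but it cannot find a deep one.

*Proof of Theorem 2:* See Appendix B. ■

## VI. Nonstationary Anomaly Detector

To remove the need to know the segments, we start a new voter in every round and mix all of them. Let $w_t^s$ be the vote in round $t$ of the copy started in round $s$.

**Algorithm 3: Nonstationary Anomaly Detector.**

Set $v_1^1=1$. For $t=1,2,\dots$:

1. Start a new copy of the voter and observe $x_t$.
2. Compute $w_t=\sum_{s\le t}v_t^sw_t^s\big/\sum_{s\le t}v_t^s$.
3. Raise an alarm with probability $p(w_t)$.
4. Observe $y_t$, update all copies, and set

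$$
v_{t+1}^s=\frac{t-s+1}{t-s+2}\,v_t^s\lambda_t(w_t^s)\quad(s\le t),\qquad
v_{t+1}^{t+1}=\sum_{s\le t}\frac{v_t^s\lambda_t(w_t^s)}{t-s+2}.
$$

*Theorem 3:* Suppose the voter has redundancy $\varphi$, where $\varphi$ is nonnegative, nondecreasing and concave on $[0,\infty)$. Put

$$
\Phi=2C\varphi(T/C)+5C\log(eT/C).
$$

Then Algorithm 3 satisfies $\mathbb ER_T^\gamma\le4J\Phi/\gamma$. Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
R_T^\gamma\le\frac{4J}\gamma\Big(\Phi+2\log\frac2\delta\Big).\tag{11}
$$

*Proof of Theorem 3:* Let $Y=e^{\eta L_T}\prod_{t\le T}\lambda_t(w_t)$. In each round, $y_t$ and $w_t$ are fixed before the decision is drawn. Lemma 1 and successive conditioning give $\mathbb EY\le1$.

Since $\lambda_t$ is affine, round $t$ multiplies the total weight by $\lambda_t(w_t)$. Hence

$$
\prod_{t\le T}\lambda_t(w_t)\ge v_{T+1}^{T+1}.
$$

For an interval $I=[s,u]$ of length $n$, the updates give

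$$
v_{u+1}^{u+1}\ge\frac{v_s^s}{n(n+1)}\prod_{t\in I}\lambda_t(w_t^s).
$$

Therefore, for every partition of the rounds into intervals,

$$
-\sum_{t\le T}\log\lambda_t(w_t)\le\sum_I\Big[2\log(|I|+1)-\sum_{t\in I}\log\lambda_t\big(w_t^{\min I}\big)\Big].\tag{12}
$$

Each competitor is constant on the intervals of some partition with exactly $C$ parts. There are $\binom{T-1}{C-1}\le(eT/C)^C$ such partitions. Intersect each with the segments of the environment. This gives a fixed family $\mathcal P$ of partitions, each with at most $2C$ intervals. Define

$$
G=\max_{\pi\in\mathcal P}\sum_{I\in\pi}\big[\Gamma_I+2\log(|I|+1)\big].
$$

By (7) and (12),

$$
\eta R_T^\gamma\le\log Y+G.\tag{13}
$$

Let $\psi(n)=\varphi(n)+2\log(n+1)$. Pad each partition with empty intervals until it has $2C$ parts. Concavity and monotonicity give $\sum_{I\in\pi}\psi(|I|)\le2C\psi(T/C)$. Bounding the maximum by a sum and applying (8) successively, we obtain

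$$
\mathbb Ee^G\le(eT/C)^Ce^{2C\psi(T/C)}\le e^\Phi .
$$

Jensen's inequality applied to both terms of (13) gives the bound in expectation. Markov's inequality applied to $Y$ and $e^G$ gives (11). ■

*Corollary 1 (Main result):* There is a universal constant $c$ with the following property. For every $d$-dimensional exponential family and all $1\le C\le T$, Algorithm 3 with $\gamma=1$ satisfies

$$
\mathbb ER_T(0)\le\mathbb ER_T^1\le cJ\,Cd\log\Big(e+\frac T{Cd}\Big)\tag{14}
$$

in every oblivious environment when it uses Algorithm 1, and

$$
\mathbb ER_T(0)\le\mathbb ER_T^1\le cJ\,Cd\log(2d)\log\Big(e+\frac T{Cd}\Big)\tag{15}
$$

in every adaptive environment when it uses Algorithm 2. For a given $k\ge1$, the choice $\gamma=\min\{1,\sqrt{\Phi/k}\}$ yields

$$
\mathbb ER_T(k)\le5J\big(\Phi+\sqrt{k\Phi}\big).\tag{16}
$$

*Proof of Corollary 1:* Insert Theorems 1 and 2 into Theorem 3. Use $d\le m=O(d\log 2d)$ and $\log(eT/C)=O(d\log(e+T/(Cd)))$. The bound (16) follows from (4). ■

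*Remark 3:* The detectors in (14) and (15) take only $\mathcal T$, $J_0$ and $J_1$ as inputs. One detector can also attain both bounds. Mix the two voters with weights proportional to their running products of $\lambda_t$. The mixture has the redundancy of either voter plus $\log2$.

*Remark 4:* These are statistical guarantees. Algorithm 1 can be run by enumerating the sign patterns of a hyperplane arrangement. This takes time polynomial in $t$ for fixed $d$, with an exponent that grows with $d$. We make no efficiency claim for Algorithm 2.

## VII. Lower Bounds

In this section $J_0=J_1=1$. The environments below have fixed anomalies and piecewise i.i.d. normal data, so they are both oblivious and adaptive.

### A. Arbitrary Detectors

*Theorem 4:* Take the family of all Gaussian densities on $\mathbb R^q$, for which $d=q(q+3)/2$. If $T\ge2Cd$, then for every detector there is an environment with

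$$
\mathbb ER_T(0)\ge\frac{Cd}7\Big\lfloor\log_2\frac T{Cd}\Big\rfloor.\tag{17}
$$

If $Cd\le k\le T$, there is also an environment with $\mathbb ER_T(k)\ge\sqrt{kCd}/6$.

By (14) and (17), the minimax value of $\mathbb ER_T(0)$ over oblivious environments is $\Theta(Cd\log(T/(Cd)))$ for these families. The lower bound uses piecewise i.i.d. labeled data and an error-free competitor. Allowing an arbitrary fixed anomaly sequence, and any number of false alarms by the competitor, thus costs only a constant factor. The second statement shows that the square root in (16) cannot be removed.

*Proof of Theorem 4:* See Appendix C. ■

### B. Two-Stage Detectors

Call a detector *two-stage* if $\hat y_t=\mathbb 1\{s_t(x_t)<\tau_t\}$, where:

- the score function $s_t$ depends only on the past normal samples, the past labels and private randomness;
- the threshold $\tau_t$ may depend on the entire past and on private randomness.

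This includes the design of [1] when its density estimator is trained on the normal data.

*Theorem 5:* Take the Gaussian family on $\mathbb R$. For every two-stage detector and all $1\le C\le T$, there is an environment with piecewise $\mathcal N(\mu,1)$ normal data in which

$$
\mathbb ER_T(0)\ge\sqrt{CT}/230 .
$$

The bound holds against a competitor that applies a fixed threshold to the true density.

In the same environment, Algorithm 3 has expected regret $O(C\log(eT/C))$. Theorem 5 does not contradict [1], whose bounds concern other losses. It shows that logarithmic regret in the true cost requires the anomalies to influence the shape of the alarm region, and not only its level.

*Proof of Theorem 5:* See Appendix D. ■

## VIII. Conclusion

With label feedback, regret of order $C\log T$ is attainable in false alarms and misses against every thresholded exponential-family model that catches the anomalies. The normal source may be unknown, changing and misspecified, and the anomalies may be adversarial. For oblivious anomalies and Gaussian families, the rate is optimal in $C$, $d$ and $T$ together. No two-stage detector attains it. We leave open whether the factor $\log2d$ in (15) is necessary, and which assumptions permit a running time polynomial in $d$.

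## Appendix A: Proof of Theorem 1

We use the following result of Haussler, Littlestone and Warmuth [6]. If $V\subseteq\{0,1\}^n$ has VC dimension at most $D$, then at most $D|V|$ unordered pairs in $V$ differ in exactly one coordinate. Call such pairs *edges*. Applying the result to $\{u:W(u)>r\}$ and integrating over $r>0$ gives the weighted form (cf. [16])

$$
\sum_{\text{edges }\{u,u'\}}\min\{W(u),W(u')\}\le DZ.\tag{18}
$$

Consider the patterns just after the $n$th normal sample of $I$ has been processed. Let $\rho_{n,i}$ be the part of the sum in (18) due to edges in coordinate $i$, divided by $Z$. Then $\sum_{i\le n}\rho_{n,i}\le D$. Write $\rho_n=\rho_{n,n}$.

We compare the total weights $Z$ and $Z'$ before and after a round.

*Anomalous rounds.* The set of patterns does not change. If $u$ votes for an alarm, one of its leaders pays nothing, so $W(u)$ is unchanged. Otherwise all its leaders incur a miss. Every other rule with pattern $u$ has the same false alarms and already had at least one more miss. Hence $W(u)$ is multiplied by exactly $e^{-b'}$. It follows that

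$$
Z'=Z\lambda_t(w_t).\tag{19}
$$

*The $n$th normal round.* Each pattern $u$ has one or two extensions. The extension that agrees with its vote $v$ contains a leader of $u$, so its weight is $B(u)=e^{-av}W(u)$. Let $X(u)$ be the weight of the other extension, or $0$ if there is none. Then

$$
X(u)\le W(u)\le e^aB(u),
$$

and so also $X(u)\le e^a\min\{B(u),X(u)\}$.

Let $B$ and $X$ be the sums over $u$. We have

$$
B=Z\lambda_t(w_t),\qquad Z'=B+X\le(1+e^a)B,\qquad X\le e^a\rho_nZ'.
$$

Since $a\le1/4$,

$$
\frac{Z'}{Z\lambda_t(w_t)}=1+\frac XB\le1+e^a(1+e^a)\rho_n\le1+3\rho_n.\tag{20}
$$

Initially $Z=1$. At the end of $I$, we have $Z\ge\exp(-\eta\sum_{t\in I}\ell^\gamma(h(x_t),y_t))$ for every $h\in\mathcal H$. Multiplying (19) and (20) over the rounds proves (7) with

$$
e^{\Gamma_I}=\prod_{n=1}^{n_I}(1+3\rho_n),
$$

where $n_I\le|I|$ is the number of normal rounds in $I$.

To prove (8), condition on the history before $I$. The normal samples of $I$ remain exchangeable. The anomalies and their times are fixed, so permuting the first $n$ normal samples permutes $\rho_{n,1},\dots,\rho_{n,n}$ in the same way. It also leaves $Q_n=\prod_{j>n}(1+3\rho_j)$ unchanged. Consequently

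$$
\mathbb E[\rho_nQ_n]=\frac1n\sum_{i\le n}\mathbb E[\rho_{n,i}Q_n]\le\frac Dn\,\mathbb EQ_n .
$$

Thus $\mathbb EQ_{n-1}\le(1+3D/n)\,\mathbb EQ_n$, and

$$
\mathbb Ee^{\Gamma_I}\le\prod_{n=1}^{|I|}\Big(1+\frac{3D}n\Big)=\binom{|I|+3D}{3D}\le e^{\varphi_1(|I|)}.\qquad■
$$

## Appendix B: Proof of Theorem 2

Let $n=|I|$, and let $\Delta$ be the depth of the tree at the end of $I$. We prove (7) and (8) for

$$
\Gamma_I=0.3\,m(\Delta+1).
$$

*Comparison with a rule.* Fix the realized data and a rule $h_\theta$. By slightly decreasing the last coordinate of $\theta$, we may assume that $\langle\theta,z(x_t)\rangle\ne0$ for all $t\in I$, without changing any decision.

By Lemma 2, the tree has a root-to-leaf path all of whose cones contain $\theta$. In each round, consider the node of this path that is currently a leaf. If $x_t$ is outside its unresolved region, its vote equals $h_\theta(x_t)$. If $x_t$ is inside, it votes for an alarm, which has a cost only when $x_t$ is normal. Each node meets at most $m$ such normal samples.

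The path therefore loses at most $J_0m(\Delta+1)$ more than $h_\theta$. Its final weight is at least

$$
N^{-\Delta}\exp\Big(-\eta\sum_{t\in I}\ell^\gamma(h_\theta(x_t),y_t)-am(\Delta+1)\Big).
$$

Step 4 multiplies the total leaf weight by $\lambda_t(w_t)$, and step 6 does not increase it. So $\prod_{t\in I}\lambda_t(w_t)$ is at least the displayed quantity. Since $\log N\le m/20$ and $a\le1/4$, this proves (7).

*Depth of the tree.* Condition on the history before $I$. We may generate the normal samples of $I$ by reading, in order, from an infinite i.i.d. sequence with law $P$. The shape of the tree depends only on the samples read, and at most $n$ are read. It thus suffices to bound the depth of the tree grown from the first $n$ samples. The adversary has no influence on this tree.

Fix words $\omega_1,\dots,\omega_j$ and attempt to follow them from the root. Step $i$ *succeeds* if the earlier steps succeeded, its batch is complete within the first $n$ samples, and the child for $\omega_i$ is created. Let $U_{i-1}$ and $U_i$ be the unresolved regions before and after the step.

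Put $\varepsilon=m/(2en)$. Call a successful step *regular* if

$$
P(U_{i-1})>\varepsilon\quad\text{and}\quad P(U_i)\le P(U_{i-1})/2,
$$

and *exceptional* otherwise. A path has at most $j_0=\lceil\log_2(1+1/\varepsilon)\rceil$ regular steps.

Condition on the samples up to the completion of step $i-1$. This is a stopping time, so the later samples are still i.i.d. There are two cases.

- If $P(U_{i-1})\le\varepsilon$, the batch is completed in time with probability at most $\binom nm\varepsilon^m\le2^{-m}$.
- Otherwise, the next $m$ samples of the infinite sequence that fall in $U_{i-1}$ are i.i.d. with law $P(\cdot\mid U_{i-1})$. Condition further on those named by $\omega_i$. By Lemma 2, they determine $U_i$. For the child to be created, the other samples, at least $m-2D$ in number, must all avoid $U_i$. If $P(U_i)>P(U_{i-1})/2$, this has probability at most $2^{-(m-2D)}$.

In both cases, the conditional probability of an exceptional step is at most $2^{-0.95m}\le e^{-0.65m}$.

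A path of length $j\ge j_0$ has at least $j-j_0$ exceptional steps. A union bound over the words and over the positions of these steps gives

$$
\Pr(\Delta\ge j)\le(2N)^je^{-0.65m(j-j_0)}\le e^{m(0.65j_0-0.6j)}.
$$

The last expression exceeds $1$ for $j<j_0$, so it is a valid bound for all $j\ge0$. Therefore

$$
\mathbb Ee^{\Gamma_I}\le\sum_{j\ge0}e^{0.3m(j+1)}\Pr(\Delta\ge j)\le2e^{m(0.3+0.65j_0)}.
$$

Finally, $0.65j_0\le0.65+\log(1+6n/m)$ and $\log2\le0.05m$. The right side is thus at most $e^{\varphi_2(n)}$. ■

## Appendix C: Proof of Theorem 4

*Embedding $d$ thresholds.* The polynomials of degree at most two on $\mathbb R^q$ form a space of dimension $d+1$. Those that vanish on the unit sphere are the multiples of $g_*(x)=\|x\|^2-1$. Hence there are unit vectors $e_1,\dots,e_d$ at which the evaluation functionals are linearly independent.

For small $\epsilon>0$, define the curves $c_i(v)=(1+\epsilon v)e_i$, $v\in[0,1]$. For $r\in[0,1]^d$, evaluation at the points $c_i(r_i)$ has a right inverse bounded uniformly in $r$ and small $\epsilon$. The values of $g_*$ at these points are $O(\epsilon)$. So there is a polynomial $g_r=g_*+O(\epsilon)$ that vanishes at all of them.

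For small enough $\epsilon$, each $g_r$ has a positive definite quadratic part and increases strictly along every curve. The set $\{g_r>0\}$ is then the set where a Gaussian density is below a threshold, and

$$
g_r(c_i(v))>0\iff v>r_i.\tag{21}
$$

*Proof of (17).* We adapt the standard bisection construction. Let $n=\lfloor T/C\rfloor$ and $l=\lfloor\log_2(T/(Cd))\rfloor$, so that $2^ld\le n$. Use $C$ segments of length at least $n$, constructed independently as follows.

Draw fair signs $\sigma_{ij}$ for $i\le d$ and $j\le l$. Set

$$
v_{i1}=\tfrac12,\qquad v_{i,j+1}=v_{ij}+\sigma_{ij}2^{-j-1},\qquad r_i=v_{i,l+1}.
$$

In each round, independently, select the pair $(i,j)$ with probability $2^{-j}/d$ and present $c_i(v_{ij})$. Label it anomalous if $\sigma_{ij}=-1$ and normal otherwise. With the remaining probability, present the normal point $c_1(0)$. By (21), the rule $\mathbb 1\{g_r>0\}$ makes no errors.

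Suppose that $(i,j)$ is selected and that no pair $(i,j')$ with $j'\ge j$ was selected earlier in the segment. Then $\sigma_{ij}$ is independent of everything the detector has seen, so it errs with probability $1/2$.

Some pair $(i,j')$ with $j'\ge j$ is selected in the segment with probability at least $1-(1-2^{-j}/d)^n\ge1-1/e$. Given this, the first such pair is $(i,j)$ with probability at least $1/2$. The expected number of errors is therefore at least

$$
\tfrac14(1-1/e)\,Cdl\ge Cdl/7 .
$$

Conditionally on the signs, the labels and the anomalous samples, the normal samples are independent and identically distributed within each segment. Fixing a suitable value of these variables gives the required environment.

*The bound for $k$ misses.* Let $s=\lfloor k/(Cd)\rfloor\ge1$, and use $C$ segments of length $ds$. In each round, present a uniformly chosen point among $c_1(1/2),\dots,c_d(1/2)$ with an independent fair label. Extend the last segment to time $T$ with anomalies at $c_1(1)$.

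The detector makes at least $Cds/2$ errors in expectation. By choosing $r_i\in\{1/4,3/4\}$, the competitor follows the majority label of each point in each segment and is correct on the extension. It has at most $Cds\le k$ misses.

For one point in one segment, let $S$ be the number of anomalous labels minus the number of normal labels. Then $\mathbb ES^2=s$ and $\mathbb ES^4\le s+3s^2\le4s^2$. By Hölder's inequality,

$$
\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac{\sqrt s}2 .
$$

Each of the $Cd$ majorities saves $\mathbb E|S|/2$ errors relative to guessing. The expected regret is thus at least $Cd\sqrt s/4\ge\sqrt{kCd}/6$. We fix the labels and anomalies as before. ■

## Appendix D: Proof of Theorem 5

Let $n=\lfloor T/C\rfloor$ and $\epsilon=n^{-1/2}$. Use $C$ segments of length at least $n$. In each, independently, choose $\mu$ uniformly from $\{0,\epsilon\}$. Put

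$$
P_\mu=\mathcal N(\mu,1),\qquad O_\mu=\{x:|x-\mu|>1\}.
$$

The labels are independent fair coins. Normal samples are drawn from $P_\mu$ and anomalies from $P_\mu(\cdot\mid O_\mu)$. The competitor raises an alarm on $O_\mu$, so it has no misses.

Since $P_\mu(O_\mu)<1/2$, the expected excess cost of an alarm region $F$ in one round is

$$
\frac12P_\mu(F\setminus O_\mu)+\frac12\Big(\frac1{P_\mu(O_\mu)}-1\Big)P_\mu(O_\mu\setminus F)\ge\frac12P_\mu(F\triangle O_\mu).\tag{22}
$$

For a score function $s$, let $E_\mu(s)=\inf_\tau P_\mu(\{s<\tau\}\triangle O_\mu)$. We claim that

$$
E_0(s)+E_\epsilon(s)\ge\epsilon/20.\tag{23}
$$

Any two sublevel sets $F$ and $F'$ of $s$ are nested.

- If $F\subseteq F'$, each point of $O_0\setminus O_\epsilon=(1,1+\epsilon]$ lies in $F\triangle O_0$ or in $F'\triangle O_\epsilon$.
- If $F'\subseteq F$, the same holds for each point of $O_\epsilon\setminus O_0=[-1,-1+\epsilon)$.

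On both intervals, both densities are at least $e^{-2}/\sqrt{2\pi}>1/20$. This proves (23).

In the first $n$ rounds of a segment, $s_t$ depends on the current $\mu$ only through at most $n$ normal samples. By Pinsker's inequality, its laws under the two values of $\mu$ are within total variation distance $\sqrt{n\epsilon^2/4}=1/2$. Integrating (23) against the common part of these two laws gives

$$
\tfrac12\big(\mathbb E_0E_0(s_t)+\mathbb E_\epsilon E_\epsilon(s_t)\big)\ge\epsilon/80 .
$$

By (22), each of these rounds has expected excess cost at least $\epsilon/160$, however $\tau_t$ is chosen. All other rounds have nonnegative expected excess cost. Since $n\ge T/(2C)$, the total is at least

$$
C\sqrt n/160\ge\sqrt{CT}/230 .
$$

Fixing suitable means, labels and anomalies gives the required environment. ■
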